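# THE LIMIT OF CONSTRAINED ADAPTIVE ARRAY PROCESSING WITH UNKNOWN SIGNAL POWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Yin proved that a pipelined, linearly constrained adaptive array converges for signals whose power $m_n$ may be very irregular, provided that the gains are matched to $m_n$. We determine how far knowledge of $m_n$ can be dispensed with. Our signals are $m_n^{1/2}$ times a stationary sequence with a polynomial strong mixing rate, a moment of order above two, and a nonsingular output moment matrix. The powers are deterministic and subject only to $|\log m_n|\le w_n$, where $w_n\ge 1+\log n$ is non-decreasing. A data-driven gain rule giving almost sure convergence for all such signals exists if and only if $\sum_n(\log n)/(nw_n)=\infty$. If the series converges, no estimator of any kind is consistent for the whole class, even when the stationary sequence is bounded and independent. On suitable uniform subclasses, the partial sums of the same series give the exponent of the minimax error, up to constants. An exponential moment of order $\gamma\in(0,1]$ for the logarithmic amplitude of the stationary sequence leaves the criterion unchanged if $\gamma<1/2$, and changes it to $\liminf(\log w_n)/\log n=0$ if $\gamma\ge1/2$.

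**Keywords.** adaptive array, non-stationary signals, unknown power, self-tuned gains, lower bound, logarithmic integral.

**AMS (MOS) subject classification.** 60G35, 62L20, 93E10.

## 1. Introduction

This paper finds the exact amount of uncertainty about signal power that a constrained adaptive array can tolerate. The convergence theorem of Zhu and Yin [15] permits the power to vanish, explode or oscillate, but its gains must be chosen to fit the power. We ask when they can be chosen from the data instead.

Let $y_n\in\mathbb R^d$ be the array output and $\psi_n\in\mathbb R$ the reference signal. A prime denotes transposition and a dagger the pseudo-inverse. The constrained array problem (cf. [1], [15]) is

$$\text{minimize } E(x'y_n-\psi_n)^2\quad\text{subject to } x'C=\Phi. \tag{1.1}$$

Put $P=I-CC^\dagger$ and $x^0=C^{\dagger\prime}\Phi'$. We suppose that the constraint is solvable and that $P\ne0$. The feasible weights are then $x^0+S$, with $S$ in the range of $P$.

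Throughout, $\{w_n\}$ is non-decreasing and $w_n\ge1+\log n$. Our assumptions are as follows.

**(H1)** The observations are $z_n=(y_n',\psi_n)'=m_n^{1/2}\zeta_n$, where the $m_n$ are unknown deterministic numbers with $|\log m_n|\le w_n$.

**(H2)** The sequence $\{\zeta_n\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)$ and moment matrix $Q=E\zeta_1\zeta_1'=\begin{pmatrix}Q_1&Q_2\\Q_2'&Q_3\end{pmatrix}$, where $Q_1$ is $d\times d$. For some $b\ge2$,

$$E|\zeta_1|^{2+2/b}\le b,\qquad \alpha(k)\le bk^{-1/b},\qquad Q_1\ge I/b.$$

A known nominal power can be divided out, so $w_n$ measures only the uncertainty. In some statements we also restrict deep fades of $\zeta_n$, using a parameter $0<\gamma\le1$.

**(H3$_\gamma$)** $\zeta_1\ne0$ a.s., and $E\exp(\epsilon|\log|\zeta_1||^\gamma)<\infty$ for some $\epsilon>0$.

Under (H1) and (H2), the solution of (1.1) is $x^0+S^*$ for every $n$, where

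$$S^*=\mathcal S(Q)=(PQ_1P)^\dagger(Q_2-Q_1x^0). \tag{1.2}$$

For a fixed delay $r\ge0$, the pipelined recursion of [15] starts from $S_1=\dots=S_{r+1}=0$ and sets

$$S_{n+1}=S_n+a_{n-r}O_{n-r}(S_{n-r}),\qquad O_n(S)=Py_n\big(\psi_n-y_n'(S+x^0)\big). \tag{1.3}$$

Theorem 4.1 of [15] gives $S_n\to S^*$ a.s. for a truncated version of (1.3). It assumes that $Ez_nz_n'=m_nQ$, that $\sum a_n(y_nz_n'-Ey_nz_n')$ converges a.s., and that

$$a_n>0,\qquad a_nm_n\to0,\qquad \sum a_nm_n=\infty. \tag{1.4}$$

The algorithm without delay was treated in [14]. If the powers are known, $a_n=1/(nm_n)$ meets these conditions for every bounded i.i.d. sequence $\{\zeta_n\}$, however irregular the powers are. On the other hand, no deterministic gains satisfy (1.4) for all the powers allowed by (H1), since this would force $\sum e^{-2w_n}=\infty$.

Unknown powers are incidental parameters in the sense of Neyman and Scott [8]. The treatments known to us rely on additional structure. In [5], incidental parameters are drawn from one fixed law. Zhao and Li [13] study inference for modulated stationary processes under conditions on the variation of the modulating sequence. Tyler's estimator [11] allows arbitrary scales by retaining only the directions $z_n/|z_n|$. The directions determine $S^*$ for centered elliptical signals, but not in general; the two signals of Lemma 3.1 have the same law of directions. None of these structures is assumed in [15], and we know of no earlier characterization of the tolerable uncertainty without them.

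Our objective is to give one. An *estimator* is any sequence of Borel functions $T_N(z_1,\dots,z_N)$. A *gain rule* is a sequence of non-negative Borel functions $a_n(z_1,\dots,z_n)$. Define

$$\Lambda_N=\sum_{n\le N}\frac{\log n}{n\,w_n},\qquad 1\le N\le\infty. \tag{1.5}$$

Theorems 3.3, 4.3 and 4.4 together prove the following, for every fixed $r$.

**(I)** There is a gain rule for which (1.3) converges a.s. to $S^*$ for all signals satisfying (H1) and (H2) if and only if $\Lambda_\infty=\infty$. When $\Lambda_\infty<\infty$, no estimator is consistent in probability for all of them, even if $\{\zeta_n\}$ is required to be bounded and i.i.d.

**(II)** Fix a sufficiently large $b$ in (H2). The smallest error, capped at 1, that can be guaranteed with probability $0.9$ after $N$ observations lies between $c_0e^{-192\Lambda_N}$ and $Ke^{-c\Lambda_N}$. The positive constants do not depend on $N$ or $\{w_n\}$.

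**(III)** If (H3$_\gamma$) is added, (I) remains true as stated for $\gamma<1/2$. For $1/2\le\gamma\le1$, it holds with $\Lambda_\infty=\infty$ replaced by

$$\liminf_{n\to\infty}\frac{\log w_n}{\log n}=0. \tag{1.6}$$

For example, under (H2) the array can adapt to powers that move arbitrarily between $n^{-\log n}$ and $n^{\log n}$. It cannot do so for the range between $n^{-(\log n)^{1+\epsilon}}$ and $n^{(\log n)^{1+\epsilon}}$, for any $\epsilon>0$.

Several of our devices come from other subjects. Cross-multiplication to cancel an unknown common factor is used in blind channel identification [12]. A related contrast is combined with analytic continuation in [2], for deconvolution with a fixed unknown noise law. Complex analysis yields sharp bounds for another indirect estimation problem in [9]. Hiding translations in independent noise goes back at least to [10], and moment matching is used for lower bounds in [7]. The products and convolutions of Lemma 3.2 are modeled on classical constructions in quasi-analyticity [6]. The exponent $1/2$ in (III) is that of Hardy's condition for the moment problem [3].

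The algorithm is defined in section 2. Lower bounds are proved in section 3, and convergence in section 4. Section 5 contains some remarks.

## 2. Algorithm with self-tuned gains

We use the trace norm $\|A\|$ for matrices and the total variation norm $\|\Delta\|$ for signed measures. The letters $K$ and $c$ denote positive constants that may change from line to line. Put

$$W_j=w_{2^j},\qquad \Sigma_J=\sum_{j=1}^J\frac{j}{W_j}.$$

Grouping (1.5) over $2^j\le n<2^{j+1}$ for an upper bound, and over $2^{j-1}<n\le2^j$ for a lower bound, gives

$$\Sigma_J/6\le\Lambda_N\le2\Sigma_J,\qquad J=\lfloor\log_2N\rfloor. \tag{2.1}$$

This includes $N=J=\infty$.

For a law $\nu$ on $\mathbb R^{d+1}$ and complex $t$, define

$$M_\nu(t)=\int_{z\ne0}|z|^{2t-2}zz'\,d\nu(z)$$

whenever the integral converges absolutely. Write $\mu$ for the law of $\zeta_1$ and $M=M_\mu$. Then $M(1)=Q$. For real $\tau$, we always have $\|M_\nu(i\tau)\|\le1$. Set

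$$\hat M_j(\tau)=2^{-j}\sum_{n\le2^j,\ z_n\ne0}|z_n|^{2i\tau-2}z_nz_n'.$$

By (H1),

$$E\hat M_j(\tau)=g_j(\tau)M(i\tau),\qquad g_j(\tau)=2^{-j}\sum_{n\le2^j}e^{i\tau\log m_n}. \tag{2.2}$$

Thus the powers enter the mean only through a scalar factor. To cancel it, put

$$A\wedge B=A\operatorname{tr}B-B\operatorname{tr}A.$$

This operation is bilinear, $A\wedge A=0$, and $\|A\wedge B\|\le2\|A\|\|B\|$. We measure the misfit of a law $\nu$ by

$$D_j(\nu)=\int_0^1\|\hat M_j(\tau)\wedge M_\nu(i\tau)\|\,d\tau\le2.$$

For a positive integer $q$, call $\nu$ *$(q,J)$-admissible* if

$$\int|z|^2d\nu>\frac1q,\qquad \int|z|^{2+2/q}d\nu<q,\qquad D_j(\nu)<qe^{-j/q}\quad(1\le j\le J). \tag{2.3}$$

In the *modified version* of the algorithm we also require

$$\nu\{0\}=0,\qquad \int\exp\big(|\log|z||^{1/2}/q\big)\,d\nu<q. \tag{2.4}$$

Fix an enumeration of the *rational laws*, meaning the finitely supported laws with rational atoms and weights. Take the least $q$ for which some rational law is $(q,J)$-admissible, and let $\nu_J$ be the first such law. It exists because a point mass at a coordinate unit vector is admissible for large $q$. The selection is Borel in the data. Define

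$$\hat S_N=\mathcal S\big(M_{\nu_J}(1)\big),\qquad J=\lfloor\log_2N\rfloor. \tag{2.5}$$

Finally, run (1.3), without truncation, with the gain rule

$$a_n=\begin{cases}\dfrac1{n|z_n|^2(1+|S_n|)},&\text{if } O_n(S_n)'(\hat S_n-S_n)>0,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{2.6}$$

Remark: neither version uses $\{m_n\}$, $\{w_n\}$ or $b$.

## 3. Lower bounds

We first reduce the problem to the construction of one signed measure. Let $B=1+(1+|x^0|)^2$ and $b_0=\max\{2d,B^2\}$.

**Lemma 3.1.** *Let $N\le\infty$. Let $\Delta$ be a real signed measure on $(-\infty,0]$ with total mass zero, $\|\Delta\|\le1$, and $\kappa=\int e^\rho d\Delta(\rho)>0$. Suppose there are probability measures $G_n$ on $[-w_n,w_n]$ with*

$$\sum_{n\le N}\|G_n*\Delta\|\le1. \tag{3.1}$$

*Then there are two bounded i.i.d. sequences $\{\zeta_n\}$, satisfying (H2) with $b=b_0$, with the following properties.*

*(a) If $N<\infty$, every estimator has $\Pr(|T_N-S^*|\ge\kappa/2)\ge1/4$ for one of the two sequences and some powers satisfying (H1).*

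*(b) If $N=\infty$, no estimator is consistent in probability for both sequences and all powers satisfying (H1).*

*(c) For each sequence, $\log|\zeta_1|^2$ differs by a bounded amount from a variable whose law is dominated by $\delta_0+|\Delta|$.*

Proof: Write $\Delta=\Delta^+-\Delta^-$ for the Jordan decomposition and put

$$\pi_\pm=\Delta^\pm+(1-\|\Delta\|/2)\delta_0,\qquad A_\pm=\int e^\rho d\pi_\pm.$$

The $\pi_\pm$ are probability measures, $1/2\le A_\pm\le1$, and $A_+-A_-=\kappa$.

Fix a unit vector $v$ in the range of $P$. Let $\varepsilon$ be a fair random sign. Given $\varepsilon$, draw $\rho$ from $\pi_\varepsilon$ in the first model and from $\pi_{-\varepsilon}$ in the second. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, independently of $(\varepsilon,\rho)$. Take the $\zeta_n$ to be independent copies of

$$e^{\rho/2}\big(u',\ u'(x^0+\varepsilon v)\big)'.$$

Then $e^\rho\le|\zeta_1|^2\le Be^\rho$ and $Q_1\ge I/(2d)$, which gives (H2) and (c).

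In the first model, the criterion (1.1) is proportional to $A_+|S-v|^2+A_-|S+v|^2$. Hence $S^*=\theta v$, where $\theta=\kappa/(A_++A_-)\ge\kappa/2$. In the second model, $S^*=-\theta v$.

Now draw the numbers $\log m_n$ from $G_n$, independently of each other and of the signals. Every realization satisfies (H1). Denote the resulting probabilities by $\Pr_+$ and $\Pr_-$. In both models, $z_n$ is the same function of $(u_n,\varepsilon_n,\rho_n+\log m_n)$. These triples are independent, and the two laws of the $n$th triple differ in norm by $\|G_n*\Delta\|$. By (3.1), the probabilities of any event determined by $z_1,\dots,z_k$ differ by at most $1/2$, for every finite $k\le N$. The open balls of radius $\theta$ about $\pm\theta v$ are disjoint, so

$$\Pr\nolimits_+(|T_k-\theta v|\ge\theta)+\Pr\nolimits_-(|T_k+\theta v|\ge\theta)\ge1/2. \tag{3.2}$$

Both terms are averages over deterministic power sequences, which proves (a). If $T_k$ were consistent as in (b), both terms would tend to zero by dominated convergence. This contradicts (3.2). ∎

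**Lemma 3.2.** *Let $N\le\infty$, $\Lambda_N<\infty$ and $1<s\le2$. There are $\Delta$ and $G_n$ satisfying the hypotheses of Lemma 3.1 such that*

$$\int\exp\big(\epsilon|\rho|^{1/(2s)}\big)\,d|\Delta|<\infty\quad\text{for some }\epsilon>0. \tag{3.3}$$

*For $s=2$, moreover, $\kappa\ge2c_0e^{-192\Lambda_N}$ with an absolute constant $c_0>0$.*

Proof: There are four steps.

(1) *Choice of scales.* Let $J=\lfloor\log_2N\rfloor$. With an empty supremum equal to zero, define for $j\ge1$

$$\frac1{h_j}=j^{-s}+\sup_{j\le k\le J}\frac{k}{W_k},\qquad \lambda_j=\frac4{h_j},\qquad L=\sum_{j\ge1}\lambda_j.$$

For $j\le k\le J$, monotonicity of $W$ gives

$$\frac{k}{W_k}\le2\sum_{k/2\le l\le k}\frac1{W_l}\le2\sum_{j/2\le l\le J}\frac1{W_l}.$$

When we sum over $j$, each $l$ occurs at most $2l$ times. Therefore

$$4\le L\le4\sum_jj^{-s}+16\Sigma_J<\infty. \tag{3.4}$$

Let $U_j$ be the uniform law on $[-h_j,h_j]$. For $2^k\le n<2^{k+1}$ and $n\le N$, put $G_n=U_1*\dots*U_k$, with $G_1=\delta_0$. Since $h_j\le W_k/k$ for $j\le k$, this law is supported in $[-w_n,w_n]$.

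(2) *The signed measure.* For $k\ge0$ let

$$F_k(t)=\frac1{1+t}\prod_{j>k}\frac{t}{t+\lambda_j}. \tag{3.5}$$

By (3.4), $F_k$ is analytic and nonzero outside $(-\infty,0]$. The logarithmic derivative of the product is

$$\sum_{j>k}\frac{\lambda_j}{t(t+\lambda_j)}. \tag{3.6}$$

For $\operatorname{Re}t>0$ we have $|t+\lambda_j|\ge\max\{|t|,\lambda_j\}$. Thus (3.6) has modulus at most $L/|t|^2$. Using also $\lambda_j\ge4j^{-2}$, we obtain in this half-plane

$$|F_k(t)|\le\frac1{|1+t|}\min\Big\{1,\frac{|t|^2}{\lambda_{k+1}\lambda_{k+2}}\Big\},\qquad \Big|\frac{dF_k}{dt}(t)\Big|\le\frac{L(k+2)^4}{|1+t|}.$$

By the Paley–Wiener theorem, an analytic function on this half-plane with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of an $L^2$ function on a half-line. Hence

$$F_k(t)=\int_{-\infty}^0e^{t\rho}f_k(\rho)\,d\rho,$$

and $f_k$ is real because $F_k$ is real on the positive axis. Plancherel's theorem gives $\|f_k\|_2\le1$ and $\|\rho f_k\|_2\le L(k+2)^4$. By the Cauchy–Schwarz inequality,

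$$\|f_k\|_1\le KL(k+2)^4, \tag{3.7}$$

with $K$ absolute. Furthermore, $\int f_0=F_0(0+)=0$ and $\int e^\rho f_0=F_0(1)\ge e^{-L}/2$.

(3) *Verification of (3.1).* Let $X_j$ be the law with density $\lambda_je^{\lambda_j\rho}$ on $(-\infty,0]$. The transform of $\delta_0-X_j$ is $t/(t+\lambda_j)$, so

$$f_0=f_k*(\delta_0-X_1)*\dots*(\delta_0-X_k).$$

Translating $U_j$ by $\rho$ changes it by at most $|\rho|/h_j$ in norm. Consequently,

$$\|U_j*(\delta_0-X_j)\|\le\frac1{\lambda_jh_j}=\frac14.$$

Together with (3.7), this yields

$$\sum_{n\le N}\|G_n*f_0\|_1\le\sum_{k\ge0}2^k4^{-k}\|f_k\|_1\le K_1L$$

for an absolute constant $K_1$. Take $d\Delta=f_0\,d\rho/(K_1L)$. Then (3.1) holds, its first term gives $\|\Delta\|\le1$, and $\kappa\ge e^{-2L}/(2K_1)$. For $s=2$, (2.1) and (3.4) give $L\le7+96\Lambda_N$. This proves the bound on $\kappa$.

(4) *The tail.* Constants in this step may depend on $L$ and $s$. Let $0<|\tau|\le1$ and $\xi=|\tau|^{-1/s}$. At $t=i\tau$, every factor of the product in $F_0$ has modulus at most 1, and those with $j\le\xi$ have modulus at most $1/4$. The product is therefore at most $e^{1-\xi}$ in modulus.

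On the disk about $i\tau$ of radius

$$\frac{|\tau|^{2-1/s}}{8L}=\frac{\xi^{-(2s-1)}}{8L},$$

we have $|\operatorname{Im}t|\ge|\tau|/2$, so (3.6) is bounded by $4L/\tau^2$. It follows that $|F_0|\le Ke^{-\xi/2}$ on this disk. For $|\tau|\ge1$, the same argument with radius $1/(8L)$ gives $|F_0|\le K/|\tau|$.

Cauchy's estimates now show that all derivatives of $F_0(i\tau)$ tend to zero as $\tau\to0$, so this function is smooth on $\mathbb R$. Maximizing $\xi^{(2s-1)k}e^{-\xi/2}$ over $\xi$, they also give

$$\Big|\frac{d^k}{d\tau^k}F_0(i\tau)\Big|\le\frac{K^kk^{2sk}}{1+|\tau|},\qquad k\ge1.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality, $\int|\rho|^k|f_0|\le(K_2k^{2s})^k$ for some $K_2$. For large $x$, Markov's inequality with $k=\lfloor(x/(eK_2))^{1/(2s)}\rfloor$ gives $\int_{|\rho|>x}|f_0|\le e^{-k}$. This proves (3.3). ∎

**Theorem 3.3.** *(a) For every finite $N$ and every estimator, there is a signal satisfying (H1) and (H2), with $b=b_0$ and $\{\zeta_n\}$ bounded and i.i.d., for which*

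$$\Pr\big(|T_N-S^*|\ge c_0e^{-192\Lambda_N}\big)\ge1/4.$$

*(b) Suppose $\Lambda_\infty<\infty$ and $0<\gamma<1/2$. There are two bounded i.i.d. sequences satisfying (H2) and (H3$_\gamma$) such that no estimator is consistent in probability for both of them and all powers satisfying (H1).*

*(c) If (1.6) fails, the same impossibility holds for two i.i.d. sequences satisfying (H2) with $|\zeta_n|$ bounded above and away from zero.*

Proof: For (a), apply Lemmas 3.1 and 3.2 with $s=2$. For (b), apply them with $N=\infty$ and with $s\in(1,2]$ chosen so that $1/(2s)\ge\gamma$.

If (1.6) fails, then $\sum w_n^{-k}<\infty$ for some positive integer $k$. Put $\Delta_0=(\delta_0-\delta_{-1})^{*k}$, and let $G_n$ be the $k$-fold convolution of the uniform law on $[-w_n/k,w_n/k]$. Then

$$\|G_n*\Delta_0\|\le(k/w_n)^k,\qquad \int e^\rho d\Delta_0=(1-e^{-1})^k>0.$$

Lemma 3.1 applies to a small positive multiple of $\Delta_0$, which has bounded support. This proves (c). ∎

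Remark: every signal used here satisfies the convergence conditions recalled in section 1, with $a_n=1/(nm_n)$. The obstruction is solely that these gains are unknown.

## 4. Convergence

We use the following classical inequality (cf. [6]). If $\phi$ is bounded and analytic in a half-plane or strip, and continuous up to the boundary, then $\log|\phi|$ is at most the Poisson integral of its boundary values.

For the strip $0\le\operatorname{Re}t\le1+\beta$, the Poisson kernel at $t=1$ has a positive lower bound $c_\beta$ on the segment $[0,i]$. Hence, if $|\phi|\le1$ on this strip,

$$\log|\phi(1)|\le c_\beta\int_0^1\log|\phi(i\tau)|\,d\tau. \tag{4.1}$$

The first lemma shows that the unknown factors $g_j$ in (2.2) cannot conceal too much.

**Lemma 4.1.** *Assume (H1), and let $0<\beta\le1$. Let $\phi$ be analytic in $0<\operatorname{Re}t<1+\beta$, and continuous with $|\phi|\le1$ on the closed strip. If*

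$$\int_0^1|g_j(\tau)\phi(i\tau)|\,d\tau\le e^{-\beta j},\qquad1\le j\le J, \tag{4.2}$$

*then $|\phi(1)|\le Ke^{-c\Sigma_J}$, where $K$ and $c$ depend only on $\beta$.*

Proof: By (H1), the entire function $e^{iW_ju}g_j(u)$ is bounded by 1 in the upper half-plane. At $u=ih$, $h>0$, it is real and at least $e^{-2W_jh}$. On the real line, $|g_j|$ is even and at most 1. The Poisson inequality gives

$$-2W_jh\le\frac1\pi\int_{\mathbb R}\frac{h\log|g_j(\tau)|}{h^2+\tau^2}\,d\tau\le\frac1{\pi h}\int_0^h\log|g_j(\tau)|\,d\tau.$$

By Markov's inequality, $|g_j|\ge e^{-4\pi W_jh}$ on at least half of $[0,h]$.

Choose $h=\beta j/(12\pi W_j)$, which is less than 1 because $W_j\ge j\log2$. Then $|g_j|\ge e^{-\beta j/3}$ on a subset of $[0,1]$ of measure at least $\beta j/(24\pi W_j)$. By (4.2), the set where $|g_j(\tau)\phi(i\tau)|>e^{-2\beta j/3}$ has measure at most $e^{-\beta j/3}$ in $[0,1]$. Therefore

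$$\operatorname{meas}\Big\{\tau\in[0,1]:-\log|\phi(i\tau)|\ge\frac{\beta j}3\Big\}\ge\frac{\beta j}{24\pi W_j}-e^{-\beta j/3}.$$

Summing over these equally spaced levels gives

$$-\int_0^1\log|\phi(i\tau)|\,d\tau\ge\frac\beta3\sum_{j=1}^J\Big(\frac{\beta j}{24\pi W_j}-e^{-\beta j/3}\Big)\ge\frac{\beta^2}{72\pi}\Sigma_J-1.$$

The assertion follows from (4.1). ∎

**Lemma 4.2.** *Assume (H1) and (H2), and let $0<\delta<1$. There is an integer $q_0\ge4b$, depending only on $b,d,\delta$, such that the following holds with probability at least $1-\delta$. For every $J$, the law $\nu_J$ is $(q,J)$-admissible for some $q\le q_0$, and $H_J(t)=M(t)\wedge M_{\nu_J}(t)$ satisfies*

$$\int_0^1|g_j(\tau)|\,\|H_J(i\tau)\|\,d\tau\le2q_0e^{-j/q_0},\qquad1\le j\le J. \tag{4.3}$$

*Under the additional assumption (H3$_{1/2}$), this also holds for the modified version, with $q_0$ depending on $\mu$ as well.*

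Proof: Put $R_j(\tau)=\hat M_j(\tau)-g_j(\tau)M(i\tau)$. Real functions of $\zeta_n$ and $\zeta_{n+k}$ that are bounded by 1 have covariance at most $4\alpha(k)$ in modulus [4]. Applying this to the real and imaginary parts of each entry gives

$$E\|R_j(\tau)\|^2\le K2^{-j}\Big(1+\sum_{1\le k<2^j}\alpha(k)\Big)\le K2^{-j/b},$$

uniformly in $\tau$ and in the powers. Since $(\log2)/2>1/4$, the variable

$$Y=\sum_{j\ge1}e^{j/(4b)}\int_0^1\|R_j(\tau)\|\,d\tau$$

has expectation bounded in terms of $b$ and $d$. Choose $q_0\ge4b$ so that $\Pr(2Y<q_0)\ge1-\delta$. On this event,

$$D_j(\mu)\le2\int_0^1\|R_j(\tau)\|\,d\tau<q_0e^{-j/q_0}\qquad\text{for all }j. \tag{4.4}$$

Also, $E|\zeta_1|^2\ge1/b$ and $E|\zeta_1|^{2+2/q_0}\le1+b$. Thus $\mu$ is $(q_0,J)$-admissible for every $J$. Under (H3$_{1/2}$), increasing $q_0$ ensures (2.4) as well.

We next approximate $\mu$ by rational laws. On $\{1/l\le|\zeta_1|\le l\}$, round $\zeta_1$ to a finite rational grid with relative error at most $1/(2l)$. Replace all other nonzero values by a coordinate unit vector, and leave zero unchanged. As $l\to\infty$, dominated convergence applies to all the integrals in (2.3), and in the modified case to (2.4). For fixed data and $J$, only finitely many strict inequalities are involved. They therefore hold for large $l$, and persist when the positive weights are replaced by nearby rational ones. Hence the index $q$ selected by the algorithm is at most $q_0$.

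Finally,

$$g_j(\tau)H_J(i\tau)=\big(\hat M_j(\tau)-R_j(\tau)\big)\wedge M_{\nu_J}(i\tau).$$

Thus (2.3) and (4.4) imply (4.3). ∎

**Theorem 4.3.** *Assume (H1) and (H2).*

*(a) For $0<\delta<1$ there are $K,c>0$, depending only on $b,\delta,d,C,\Phi$, such that the estimator (2.5) satisfies*

$$\Pr\Big(\min\{1,|\hat S_N-S^*|\}\le Ke^{-c\Lambda_N}\ \text{for all }N\Big)\ge1-\delta.$$

*In particular, $\hat S_N\to S^*$ a.s. if $\Lambda_\infty=\infty$.*

*(b) If (1.6) holds, and (H3$_\gamma$) holds with $\gamma\ge1/2$, the modified estimator converges a.s. to $S^*$.*

Proof: Work on the event of Lemma 4.2. Put $\beta=1/q_0$ and $A=2(1+b)(1+q_0)$. By definition,

$$H_J(t)=\iint_{z,\tilde z\ne0}\big(|z|^2|\tilde z|^2\big)^t\Big(\frac{zz'}{|z|^2}-\frac{\tilde z\tilde z'}{|\tilde z|^2}\Big)\,d\mu(z)\,d\nu_J(\tilde z). \tag{4.5}$$

Each entry of $H_J/A$ therefore has the form $\phi_J(t)=\int e^{t\rho}d\Delta_J(\rho)$, with $\Delta_J$ a real signed measure. The moment bounds in (H2) and (2.3) give

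$$\int e^{x\rho}\,d|\Delta_J|\le1,\qquad0\le x\le1+\beta. \tag{4.6}$$

By (4.3), $\phi_J$ satisfies (4.2). Writing $\hat Q_J=M_{\nu_J}(1)$, we also have

$$\Big\|\frac{Q}{\operatorname{tr}Q}-\frac{\hat Q_J}{\operatorname{tr}\hat Q_J}\Big\|\le bq_0\|H_J(1)\|.$$

The upper left block of $Q/\operatorname{tr}Q$ is at least $I/(b(1+b))$. The map $\mathcal S$ is invariant under positive scaling. It is also Lipschitz on the non-negative definite matrices of trace one whose upper left block is at least $I/(2b(1+b))$. Consequently,

$$\min\{1,|\hat S_N-S^*|\}\le K\|H_J(1)\|,\qquad J=\lfloor\log_2N\rfloor. \tag{4.7}$$

Lemma 4.1 and (2.1) now give the bound in (a). Since $\delta$ is arbitrary, the almost sure assertion follows.

For (b), note that (H3$_\gamma$) implies (H3$_{1/2}$). By (4.7), it suffices to show that $\phi_J(1)\to0$ for each entry. From (2.4), (4.5) and subadditivity of the square root, there is $\epsilon>0$ such that

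$$\sup_J\int\exp(\epsilon|\rho|^{1/2})\,d|\Delta_J|<\infty. \tag{4.8}$$

Thus every subsequence has a further subsequence along which the positive and negative parts of $\Delta_J$ converge weakly. The resulting signed measure $\Delta$ satisfies the bounds (4.6) and (4.8). Its transform $\phi$ satisfies (4.2) for every $j$, by dominated convergence. Moreover, (4.6) makes $e^\rho$ uniformly integrable, so $\phi_J(1)\to\phi(1)$ along the subsequence.

We claim that all moments of $\Delta$ vanish. Otherwise, let $k\ge0$ be the order of the first nonzero one. Then $|\phi(i\tau)|\ge c\tau^k$ for small $\tau>0$. For $0\le\tau\le1/W_j$, we have $\operatorname{Re}g_j(\tau)\ge\cos1>1/2$. Hence (4.2) gives

$$cW_j^{-k-1}\le e^{-\beta j}$$

for all large $j$. By monotonicity, $w_n$ then grows at least as fast as a positive power of $n$. This contradicts (1.6) and proves the claim.

Taylor's formula and (4.8) now give, for every $k\ge1$ and $\tau>0$,

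$$|\phi(i\tau)|\le\frac{\tau^k}{k!}\int|\rho|^kd|\Delta|\le K\frac{(2k)!}{k!}\Big(\frac{\tau}{\epsilon^2}\Big)^k\le K\Big(\frac{2k\tau}{\epsilon^2}\Big)^k.$$

For small $\tau$, take $k=\lfloor\epsilon^2/(2e\tau)\rfloor$ to obtain $|\phi(i\tau)|\le Ke^{-c/\tau}$. The right side of (4.1) is therefore $-\infty$, and $\phi(1)=0$. This proves (b). ∎

It remains to pass from the estimator to the pipelined recursion.

**Theorem 4.4.** *Assume (H1) and (H2), and fix $r\ge0$. If $\Lambda_\infty=\infty$, the recursion (1.3) with gains (2.6) converges a.s. to $S^*$. The modified version does so if (1.6) holds and (H3$_\gamma$) holds with $\gamma\ge1/2$.*

Proof: In both cases $\hat S_n\to S^*$ a.s., by Theorem 4.3. For $S$ in the range of $P$, put

$$V(S)=(1+|S-S^*|^2)^{1/2},\qquad e_n(S)=\frac{O_n(S)}{|z_n|^2(1+|S|)},\qquad \chi_n(S)=\big(-e_n(S)'\nabla V(S)\big)^+,$$

with $e_n=0$ if $z_n=0$. The powers cancel in these expressions. For $\zeta_n\ne0$, both $e_n(S)$ and $\chi_n(S)$ are bounded Lipschitz functions of the pair $(S,\zeta_n/|\zeta_n|)$.

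(1) *The mean drift.* Let $\chi(S)=E\chi_1(S)$. This function is continuous. It is positive for $S\ne S^*$, because

$$E\,O_1(S)'(S^*-S)=m_1(S-S^*)'Q_1(S-S^*)>0.$$

As $|S|\to\infty$,

$$\chi(S)=E\Big[\frac{(y_1'S)^2}{|z_1|^2|S|^2};\ z_1\ne0\Big]+O(1/|S|).$$

The first term is bounded away from zero, since $Q_1$ is positive definite. Thus, for every $\epsilon>0$,

$$c_\epsilon=\inf_{|S-S^*|\ge\epsilon}\chi(S)>0.$$

As functions on the unit sphere, the $\chi_n(S)$, indexed by $S$, form a bounded equicontinuous family. This family is totally bounded in the supremum norm. Strong mixing implies ergodicity, so

$$\sup_S\Big|\frac1N\sum_{n\le N}\chi_n(S)-\chi(S)\Big|\to0\quad\text{a.s.} \tag{4.9}$$

(2) *Descent.* Fix a path on which (4.9) holds and $\hat S_n\to S^*$. Let $I_n$ be the indicator of the first case in (2.6). Then

$$S_{n+r+1}-S_{n+r}=I_ne_n(S_n)/n,\qquad |S_{n+r}-S_n|=O(1/n).$$

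The definition of $I_n$ gives

$$I_ne_n(S_n)'(S^*-S_n)\ge\big(e_n(S_n)'(S^*-S_n)\big)^+-K|\hat S_n-S^*|.$$

Since $\nabla V=(S-S^*)/V$ is bounded and Lipschitz, we obtain

$$V(S_{n+r+1})-V(S_{n+r})\le-\chi_n(S_n)/n+o(1/n). \tag{4.10}$$

Fix $0<\eta<1$ and put $N^+=\lceil(1+\eta)N\rceil$. For large $N$ and $N\le n\le N^+$, we have $|S_n-S_N|\le K\eta$ and $1/n=(1+O(\eta))/N$. Summing (4.10) and using (4.9) gives

$$V(S_{N^+})-V(S_N)\le-\eta\chi(S_N)+K\eta^2+o(1),$$

where $K$ does not depend on $\eta$.

Given $\epsilon>0$, choose $\eta$ with $K\eta\le\min\{\epsilon,c_\epsilon/2\}$. For large $N$, if $|S_N-S^*|\ge\epsilon$, then $V$ decreases by at least $\eta c_\epsilon/4$ between $N$ and $N^+$. Otherwise, $|S_{N^+}-S^*|\le2\epsilon$. Along the times $N,N^+,(N^+)^+,\dots$, the iterates therefore enter the ball of radius $2\epsilon$ about $S^*$ and remain there. Including the intermediate times gives $\limsup|S_n-S^*|\le3\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

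## 5. Conclusion

We close with four remarks on the meaning and scope of the results.

(1) By (II), an envelope $w_n\asymp(\log n)^p$ with $1\le p<2$ gives minimax error $\exp\{-\Theta((\log N)^{2-p})\}$. For $p=2$, the error is $(\log N)^{-\Theta(1)}$. Under (H1) and (H2), consistency remains possible for $w_n\asymp(\log n)^2\log\log n$, and is impossible for $w_n\asymp(\log n)^2(\log\log n)^2$.

(2) Mixing cannot be replaced by ergodicity, even for bounded powers. Take $d=1$, no constraint, and $\varepsilon_n=(-1)^n\varepsilon_0$ with a fair sign $\varepsilon_0$. The signal $\zeta_n=(1,\varepsilon_n)'$ with $m_n=(3+(-1)^n)/2$ has $S^*=0$. The signal $\zeta_n=((3+\varepsilon_n)/2)^{1/2}(1,\varepsilon_n)'$ with $m_n=1$ has $S^*=1/3$. When $\varepsilon_0=1$, they produce identical observations.

(3) As in [15], the target is the best constrained linear approximation, and no linear regression model is assumed. The lower bounds use this freedom. They make no assertion about narrower classes such as centered Gaussian signals.

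(4) The rule (2.6) shows that the limit is attainable within the recursion of [15], but the search in section 2 is not a real-time procedure. The rate in Theorem 4.3 is proved for $\hat S_N$; for the pipelined iterates we have proved only almost sure convergence. An efficient gain rule, and the best constant in the exponent in (II), remain to be found.

## REFERENCES

[1] O.L. Frost, An algorithm for linearly constrained adaptive array processing, Proc. IEEE, 60 (1972), 926-935.

[2] E. Gassiat, S. Le Corff and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist., 50 (2022), 303-323.

[3] G.H. Hardy, On Stieltjes' "problème des moments", Messenger of Math., 46 (1917), 175-182.

[4] I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl., 7 (1962), 349-382.

[5] J. Kiefer and J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, Ann. Math. Statist., 27 (1956), 887-906.

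[6] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[7] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields, 113 (1999), 221-253.

[8] J. Neyman and E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica, 16 (1948), 1-32.

[9] Y. Polyanskiy, A.T. Suresh and Y. Wu, Sample complexity of population recovery, Proc. Conference on Learning Theory, 2017.

[10] L.A. Shepp, Distinguishing a sequence of random variables from a translate of itself, Ann. Math. Statist., 36 (1965), 1107-1112.

[11] D.E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist., 15 (1987), 234-251.

[12] G. Xu, H. Liu, L. Tong and T. Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Processing, 43 (1995), 2982-2993.

[13] Z. Zhao and X. Li, Inference for modulated stationary processes, Bernoulli, 19 (2013), 205-227; arXiv:1302.0114.

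[14] Y.M. Zhu and G. Yin, Adaptive filter with constraint and correlated nonstationary signals, Systems & Control Letters, 10 (1988), 271-279.

[15] Y.M. Zhu and G. Yin, A new algorithm for constrained adaptive array processing, IMA Preprint Series #443, August 1988.
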